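\documentclass[11pt,reqno,a4paper]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\Z}{\mathbb Z}
\newcommand{\Zd}{\mathbb Z^d}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\pee}{\mathbb P}
\newcommand{\si}{\sigma}
\newcommand{\eps}{\varepsilon}
\newcommand{\caG}{\mathcal G}
\newcommand{\clG}{\overline{\mathcal G}}
\newcommand{\gcb}[1]{\mathrm{GCB}(#1)}
\newcommand{\e}{\mathrm e}
\newcommand{\dd}{\,\mathrm d}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Creation of Gaussian concentration by\\ probabilistic cellular automata}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Gaussian concentration bound (GCB) is known to persist under probabilistic cellular automata (PCA). We ask whether it can also be created in finite time, and answer this for finite-range PCA on $\{-1,+1\}^{\Zd}$, $d\geq1$. Unless the PCA is a surjective deterministic automaton, there is a translation-invariant measure which violates GCB, is not even Bernoulli, and satisfies GCB after one step. For a non-degenerate PCA with strictly positive transition probabilities, the step at which this happens can be prescribed. It follows that GCB is conserved backwards in time, for all initial measures, only by bijective deterministic automata. On the other hand, a translation-invariant measure that reaches GCB under a non-degenerate PCA must have completely positive entropy. As a special case, for every $\eps\in(0,1/2)$ we obtain a non-Bernoulli field of completely positive entropy which becomes a finitary coding of an i.i.d.\ field when its spins are flipped independently with probability $\eps$.
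\end{abstract}

\section{Introduction}

This paper is about how a concentration inequality can come into being under a stochastic evolution. A probability measure on $\{-1,+1\}^{\Zd}$ satisfies the Gaussian concentration bound (GCB) if every local function has sub-Gaussian fluctuations, with a variance parameter proportional to the sum of its squared single-site oscillations. The constant of proportionality must be the same for all functions, however many spins they involve.

Product measures satisfy GCB by McDiarmid's inequality \cite{blm}, and so do Gibbs measures in the Dobrushin regime \cite{kuelske}. Chazottes, Gallo and Takahashi \cite{cgt} recently proved it for all finitary codings of i.i.d.\ fields with square-integrable coding volume. The bound also has strong structural consequences. If a translation-invariant measure satisfies it, then every other translation-invariant measure has positive relative entropy density with respect to it \cite{moles,cr}, and the measure is Bernoulli \cite{cgt}.

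A probabilistic cellular automaton (PCA) updates all spins simultaneously and independently, according to a local random rule. Chazottes, Redig and Ugalde \cite{cru} showed that GCB, once present, holds at all later times. They also found an obstruction to its appearance. Call a PCA non-degenerate if it acts injectively on probability measures. Such a PCA never brings a translation-invariant measure to GCB in finite time if a second one has zero relative entropy density with respect to it, as happens for coexisting Gibbs phases \cite[Theorem 4.2]{cru}. Analogous results for spin-flip dynamics are in \cite{ccr2}. We study the following questions.

\begin{enumerate}
\item Creation of GCB: can a non-degenerate PCA produce GCB from a measure that lacks it? At which times can this happen?
\item Backward conservation: for which PCA does GCB at time one imply GCB at time zero?
\item Traces of GCB in the past: if GCB holds at some finite time, which of its consequences must already hold initially?
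\end{enumerate}

For diffusions in finite dimension, GCB can be created by a drift that brings mass in from infinity \cite{ccr3}. Nothing of this kind is available for spins, where GCB can only fail through dependence on arbitrarily large scales. It is therefore tempting to expect that finitely many local steps, which determine the initial law uniquely, cannot repair such a failure. This expectation is wrong, and it is wrong for every finite-range PCA that is not deterministic.

Here are the answers, all for finite-range PCA in any dimension. If the PCA is not a surjective deterministic automaton, then it maps some translation-invariant \emph{non-Bernoulli} measure to a measure satisfying GCB. If it is non-degenerate and one of the two spin values always has positive probability, then the measure can be kept non-Bernoulli up to any prescribed time and acquire GCB at the next step (Theorem \ref{main}). Backward conservation for all initial measures, translation invariant or not, characterizes bijective deterministic automata (Theorem \ref{backward}). Under a non-degenerate PCA, a translation-invariant measure that reaches GCB has completely positive entropy (Theorem \ref{cpe}). Thus the Kolmogorov property is inherited from the future, whereas the Bernoulli property is not. Our initial measures are built for the purpose, and we do not decide whether a Gibbs measure can acquire GCB under a non-degenerate PCA.

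Kolmogorov processes that are not Bernoulli go back to Ornstein \cite{ornstein}; see \cite{hoffman} for a Markov random field. To our knowledge it was not known that weak independent noise can make such a process Bernoulli. In the opposite direction, Furstenberg's filtering theory \cite{furstenberg} shows that a zero-entropy signal survives independent noise, and Theorem \ref{cpe} is a variation on that argument.

The construction combines two ideas from other subjects. The first is polynomial secret sharing \cite{shamir}, iterated along a tree. It was used for broadcasting on trees by Mossel and Peres \cite{mp}, and Janson and Mossel \cite{jm} studied when strong noise at the leaves of a tree destroys the information about the root. We need a translation-invariant version in which ancestors of arbitrarily high generation control nearly all sites. The second idea is Wyner's wiretap coding \cite{wyner}, with the covering argument of \cite{hv,hayashi}. It converts any loss of information in one step of the PCA, however small its density, into the erasure of almost all symbols of the tree field.

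\emph{Organization of the paper.}
Section \ref{setting} contains the definitions, some consequences of GCB, and an estimate on the information lost in one step. Section \ref{creation} proves that GCB can be created. Section \ref{past} deals with the second and third questions and ends with two examples. The second example is a single measure without GCB that acquires it in one step under every finite-range PCA with strictly positive transition probabilities.

\section{Setting and basic notions}\label{setting}

\subsection{Configuration spaces and codings}

Fix $d\geq1$, and put $\Omega=\{-1,+1\}^{\Zd}$ and $C_m=[-m,m]^d\cap\Zd$. Distances are in the supremum norm. Translations act by $(\tau_x\eta)_y=\eta_{x+y}$ and $\tau_xf=f\circ\tau_x$. A \emph{field} is a random element $Y$ of $\mathcal A^{\Zd}$, and $Y_\Lambda$ is its restriction to $\Lambda$. The alphabet $\mathcal A$ is finite, except that i.i.d.\ fields may take values in any standard Borel space. We attribute properties of a law to the field, and conversely.

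A field is \emph{Bernoulli} if it has the law of $\Phi(\xi)$, where $\xi$ is i.i.d.\ and the coding $\Phi$ is measurable and commutes with translations. The \emph{coding radius} $\varrho$ is the least $m$ such that $\xi_{C_m}$ determines $\Phi(\xi)_0$. The coding is \emph{finitary} if $\varrho<\infty$ almost surely. We call a field \emph{well coded} if it admits a coding whose radius has finite moments of all orders.

A \emph{block factor} of a field is its image under a map of bounded radius that commutes with translations. The radius of a block factor of $(\Phi(\xi),\xi)$ is at most a constant plus the maximum of finitely many translates of $\varrho$, so it has every moment that $\varrho$ has. In particular, a block factor of a well coded field and an independent i.i.d.\ field is well coded.

For translation-invariant $\mu,\nu$, the distance $\bar d(\mu,\nu)$ is the infimum of $\pee(Y_0\neq Y'_0)$ over their translation-invariant couplings.

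\subsection{Entropy and mutual information}

We write $H$ for Shannon entropy and $I$ for mutual information. We use the chain rule, the data processing inequality, and the bound
\begin{equation}\label{superadd}
I(X_1,\dots,X_j;Y)\geq\sum_{i=1}^j I(X_i;Y)\qquad\text{for independent }X_1,\dots,X_j.
\end{equation}
An event $A$ of a translation-invariant field has \emph{zero entropy} if
\[
H\big((\tau_x\mathbf 1_A)_{x\in C_N}\big)=o(|C_N|).
\]
The field has \emph{completely positive entropy} (the Kolmogorov property) if all such events have probability $0$ or $1$. This property implies ergodicity and passes to block factors.

\subsection{Gaussian concentration bound (GCB)}

For a local function $f$, let $\delta_xf$ be the largest change of $f$ caused by changing the symbol at $x$, and let $\|\delta f\|_p$ be the $\ell^p$ norm of $(\delta_xf)_{x\in\Zd}$.

\begin{definition}
A field $Y$ satisfies $\gcb{C}$ if, for all local $f$,
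\[
\log\E\,\e^{f(Y)-\E f(Y)}\leq\frac C2\|\delta f\|_2^2 .
\]
It satisfies GCB if this holds for some $C>0$. We denote by $\caG$ the set of translation-invariant measures on $\Omega$ that satisfy GCB, and by $\clG$ its closure for $\bar d$.
\end{definition}

As usual, $\gcb{C}$ implies, for $u>0$,
\begin{equation}\label{tail}
\operatorname{Var}f(Y)\leq C\|\delta f\|_2^2,\qquad
\pee\big(f(Y)-\E f(Y)\geq u\big)\leq\e^{-u^2/(2C\|\delta f\|_2^2)}.
\end{equation}
We will obtain GCB from the following result, which rests on an inequality of Talagrand and Marton \cite[Theorem 8.6]{blm}.

\begin{theorem}[{\cite[Theorem 3.1]{cgt}}]\label{finitary}
A finitary coding of an i.i.d.\ field with $\E\varrho^{2d}<\infty$ satisfies GCB.
\end{theorem}

Approximating $\Phi(\xi)_0$ by a function of finitely many coordinates, we see that every Bernoulli measure on $\Omega$ lies in $\clG$. Hence a measure outside $\clG$ is not Bernoulli and does not satisfy GCB.

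The next three lemmas say that a variable of small entropy has little effect on a concentrated field. They are of a standard type. In particular, Lemma \ref{extremal} is a form of the extremality of Bernoulli processes, see \cite{thouvenot}.

\begin{lemma}\label{entropy}
Let $Y$ satisfy $\gcb{C}$, and let $Z$ be a finite-valued variable on the same probability space. For each value $z$, let $f_z$ be local with $\E f_z(Y)=0$ and $\|\delta f_z\|_2^2\leq v$. Then $\E f_Z(Y)\leq\sqrt{2CvH(Z)}$.
\end{lemma}

\begin{proof}
For $\lambda>0$, Jensen's inequality gives
\[
\lambda\,\E[f_z(Y)\mid Z=z]\leq\log\E[\e^{\lambda f_z(Y)}\mid Z=z]\leq-\log\pee(Z=z)+\tfrac12C\lambda^2v .
\]
Average over $z$ and optimize over $\lambda$.
\end{proof}

\begin{lemma}\label{extremal}
Let the law of $Y$ be in $\clG$, and let $\eps>0$. There is $h>0$ with the following property. If $\Lambda$ is finite and $Z$ is any finite-valued variable, defined jointly with $Y$, with $H(Z)\leq h|\Lambda|$, then two copies of $(Y_\Lambda,Z)$ can be coupled so that $Z$ and $Z'$ are independent and
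\[
\E\,\#\{x\in\Lambda:Y_x\neq Y'_x\}\leq\eps|\Lambda| .
\]
\end{lemma}

\begin{proof}
Couple $Y$ with a field $\widehat Y$ satisfying $\gcb{C}$ for some $C$, so that $\pee(Y_x\neq\widehat Y_x)\leq\eps/8$ for all $x$. Put $h=\eps^2/(32C)$. Realize $Z$ on the same space, conditionally independent of $\widehat Y$ given $Y$.

Let $\nu$ be the law of $Y_\Lambda$, let $\nu_z$ be its law given $Z=z$, and let $\mathsf d$ be the transportation distance for the Hamming metric on $\{-1,+1\}^\Lambda$. By Kantorovich duality, $\mathsf d(\nu_z,\nu)=\nu_z(f_z)-\nu(f_z)$ for a function $f_z$ of the spins in $\Lambda$ with all $\delta_xf_z\leq1$. Normalize it by $\E f_z(\widehat Y)=0$. Replacing $Y$ by $\widehat Y$ in both terms and using Lemma \ref{entropy}, we get
\[
\E\,\mathsf d(\nu_Z,\nu)\leq\tfrac{\eps}{4}|\Lambda|+\E f_Z(\widehat Y)\leq\big(\tfrac\eps4+\sqrt{2Ch}\big)|\Lambda|=\tfrac\eps2|\Lambda| .
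\]
Now sample $Z,Z'$ independently, couple $\nu_Z$ and $\nu_{Z'}$ optimally, and use the triangle inequality.
\end{proof}

\begin{lemma}\label{disjoint}
Let $(X,Y)$ be jointly translation invariant, and let $Y$ satisfy GCB. Then every zero-entropy event $A$ of $X$ is independent of $Y$.
\end{lemma}

\begin{proof}
Let $f$ be local with $\E f(Y)=0$. Take $Z=(\tau_x\mathbf 1_A(X))_{x\in C_N}$ and $f_z=\sum_{x\in C_N}z_x\tau_xf$. Young's inequality gives $\|\delta f_z\|_2^2\leq|C_N|\,\|\delta f\|_1^2$. By Lemma \ref{entropy},
\[
|C_N|\,\E[\mathbf 1_A(X)f(Y)]\leq\|\delta f\|_1\sqrt{2C|C_N|H(Z)}=o(|C_N|).
\]
The same holds for $-f$, so $\E[\mathbf 1_A(X)f(Y)]=0$.
\end{proof}

\subsection{Probabilistic cellular automata (PCA)}

All PCA in this paper are translation invariant and have finite range. Such a PCA is given by an integer $R\geq1$ and a function $p:\{-1,+1\}^{C_R}\to[0,1]$. Given the configuration $\si^{k-1}$ at time $k-1$, the spins $\si^k_x$ are independent, and equal $+1$ with probability $p((\tau_x\si^{k-1})_{C_R})$. We denote the transition operator by $P$, so that $\si^k$ has law $\mu P^k$ when $\si^0$ has law $\mu$.

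We realize the evolution as
\[
\si^k_x=\theta^k_x\big((\tau_x\si^{k-1})_{C_R}\big),
\]
where the $\theta^k_x$ are i.i.d.\ random maps. The map $\theta^k_x$ sends $a$ to $+1$ if a uniform variable attached to $(x,k)$ is at most $p(a)$, and to $-1$ otherwise. There are only finitely many such maps.

\begin{definition}
The PCA is
\begin{enumerate}[(a)]
\item \emph{deterministic} if $p$ takes only the values $0$ and $1$, in which case we view it as a map from $\Omega$ to itself;
\item \emph{resetting} if $\min p>0$ or $\max p<1$, that is, if $\theta^k_x$ is a constant map with positive probability;
\item \emph{non-degenerate} if $\mu P=\nu P$ implies $\mu=\nu$, for all probability measures $\mu,\nu$ on $\Omega$.
\end{enumerate}
We call $P^k$ \emph{constant} if the law of $\si^k$ does not depend on $\si^0$.
\end{definition}

PCA with strictly positive transition probabilities are resetting. So are automata with one-sided noise, such as Stavskaya's model. No power of a non-degenerate PCA is constant.

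\begin{theorem}[{\cite[Theorem 3.1]{cru}}]\label{forward}
If $\mu$ satisfies GCB and $P$ is a finite-range PCA, then $\mu P$ satisfies GCB.
\end{theorem}

Using the same maps $\theta^1_x$ for two initial configurations gives $\bar d(\mu P,\nu P)\leq|C_R|\,\bar d(\mu,\nu)$. Therefore
\begin{equation}\label{closure}
\mu\in\clG\quad\Longrightarrow\quad\mu P\in\clG .
\end{equation}

\subsection{Loss of information}

Start the PCA from independent uniform spins, and define
\[
J_k(m)=I\big(\si^0_{C_m};\si^k_{C_m}\big).
\]
We say that the PCA \emph{loses information at step $n$} if
\begin{equation}\label{gap}
\liminf_{m\to\infty}\frac{J_{n-1}(m)-J_n(m)}{|C_m|}>0 .
\end{equation}

\begin{lemma}\label{loss}
Condition \eqref{gap} holds in each of the following cases:
\begin{enumerate}[(a)]
\item $n=1$, and $P$ is not a surjective deterministic automaton;
\item $P$ is resetting, and $P^{n-1}$ is not constant.
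\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $J_0(m)=|C_m|\log2$ and
\[
J_1(m)\leq H(\si^1_{C_m})-H(\si^1_{C_m}\mid\si^0_{C_{m+R}}).
\]
If $P$ is not deterministic, the last entropy is a fixed positive multiple of $|C_m|$. If $P$ is deterministic and not surjective, then by compactness some pattern on a cube never occurs in its image. Packing $C_m$ with translates of this cube gives $H(\si^1_{C_m})\leq(\log2-c)|C_m|$ for some $c>0$ and all large $m$.

(b) There is a local $f$ for which the local function $P^{n-1}f$ is not constant. Hence $J_{n-1}(l)>0$ for some $l$. Put
\[
X=\si^0_{C_m},\qquad Y=\si^{n-1}_{C_{m+R}},\qquad\Theta=(\theta^n_x)_{x\in C_m}.
\]
The variable $\Theta$ is independent of $(X,Y)$. Place at least $c|C_m|$ disjoint cubes $z+C_{l+nR}$ in $C_m$, and let $\mathcal Z$ be the set of those $z$ for which all maps $\theta^n_x$ in the cube are constant. Since $P$ is resetting, $\E|\mathcal Z|\geq c'|C_m|$ with $c'>0$.

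Let $X^{\rm in}$ be the restriction of $X$ to $\mathcal Z+C_l$, and let $Y^{\rm out}$ be the restriction of $Y$ to the complement of $\mathcal Z+C_{l+(n-1)R}$. Given $\Theta$, these two variables are independent, because the range is $R$. Moreover, $\si^n_{C_m}$ is a function of $(\Theta,Y^{\rm out})$. Consequently,
\begin{align*}
I(X;Y)-J_n(m)&\geq I(X;Y\mid\Theta)-I(X;Y^{\rm out}\mid\Theta)=I(X;Y\mid Y^{\rm out},\Theta)\\
&\geq I(X^{\rm in};Y\mid Y^{\rm out},\Theta)=I(X^{\rm in};Y\mid\Theta)\geq J_{n-1}(l)\,\E|\mathcal Z| ,
\end{align*}
where the last step uses \eqref{superadd}. Finally, $I(X;Y)\leq J_{n-1}(m)+O(m^{d-1})$.
\end{proof}

\section{Creation of GCB under a PCA}\label{creation}

\subsection{GCB at a prescribed time}

Our main result is that GCB can appear at every step at which information is lost.

\begin{theorem}[GCB can be created]\label{main}
Let $P$ be a finite-range PCA on $\Omega$, and let $n\geq1$. Assume \eqref{gap}. This holds in particular if
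\begin{enumerate}[(a)]
\item $n=1$ and $P$ is not a surjective deterministic automaton, or
\item $P$ is resetting and $P^{n-1}$ is not constant.
\end{enumerate}
Then there is a translation-invariant measure $\mu$ of completely positive entropy with the following properties.
\begin{enumerate}[(i)]
\item For $0\leq k<n$, we have $\mu P^k\notin\clG$. Thus $\mu P^k$ violates GCB and is not Bernoulli.
\item For $k\geq n$, the measure $\mu P^k$ is well coded and satisfies GCB.
\end{enumerate}
\end{theorem}

\begin{remark}
The condition on $P^{n-1}$ in (b) is necessary. If $P^{n-1}$ is constant, then $\mu P^{n-1}$ is also the image of a Dirac measure, and satisfies GCB by Theorem \ref{forward}. For resetting PCA we have therefore found all the times at which GCB can first appear.
\end{remark}

The proof has two ingredients. We first build a field of labels on a large alphabet, which is far from Bernoulli but becomes well coded when most labels are erased. We then write the labels into the spins, in a code that can be read at time $n-1$ and is almost always erased at time $n$.

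\subsection{A hierarchical field of labels}

\begin{proposition}\label{labels}
There are constants $\ell_0,c_0$, depending only on $d$, such that the following holds for every integer $\ell\geq\ell_0$. There is a jointly translation-invariant family $(S,M_1,M_2,\dots)$, where $S$ has an alphabet of size $q\leq2(4\ell+1)^d$ and each $M_k$ is an i.i.d.\ $\{0,1\}$-valued field of density $\rho_k$, with $\rho_k\to0$, such that:
\begin{enumerate}[(a)]
\item Let $S^*$ be obtained from $S$ by keeping each symbol independently with probability $\gamma=\ell^{-5d}$, and writing $*$ in its place otherwise. Then $S^*$ is well coded.
\item Let $K\geq1$, and let $N$ be large enough, depending on $K$ and $\ell$. In every coupling of two copies of the family in which the restrictions of $M_K$ and $M'_K$ to $C_{2N}$ are independent,
\[
\E\,\#\{x\in C_N:S(x)=S'(x)\}\leq c_0\,\ell^{-1/6}\,|C_N| .
\]
\end{enumerate}
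\end{proposition}

\begin{proof}
In this proof $c$ denotes constants that depend only on $d$.

\emph{Step 1: the forest.}
Put $L_1=\ell$ and $L_{k+1}=\lceil L_k^{3/2}\rceil$. Since $4L_{k+1}\leq(4L_k)^{3/2}$, we have
\begin{equation}\label{scales}
4L_k\leq(4\ell)^{(3/2)^{k-1}} .
\end{equation}
For large $\ell$ we also have $L_1+\dots+L_k\leq2L_k$ and $\sum_kL_k^{-1/6}\leq2\ell^{-1/6}$.

Let $M=(M_k)_{k\geq1}$ be independent i.i.d.\ fields with densities $\rho_k=L_k^{1/12}/|C_{L_k}|$. A site $x$ is a \emph{$k$-mark} if $M_k(x)=1$. It is \emph{$k$-lonely} if $x+C_{L_k}$ contains no $k$-mark, which has probability at most $\exp(-L_k^{1/12})$. Define the parent $\pi_k(x)$ as the lexicographically first $k$-mark in $x+C_{L_k}$, and put $\pi_k(x)=x$ if $x$ is $k$-lonely. The ancestors of $x$ are
\[
a_0(x)=x,\qquad a_k(x)=\pi_k(a_{k-1}(x))\in x+C_{2L_k}.
\]

\emph{Step 2: the labels.}
For $k\geq0$, choose a prime $q_k$ between $|C_{2L_{k+1}}|$ and $2|C_{2L_{k+1}}|$. The additive map
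\[
\zeta_k:\Zd\to\F_{q_k},\qquad\zeta_k(x)=\sum_{i=1}^dx_i\,(4L_{k+1}+1)^{i-1},
\]
is injective on $C_{2L_{k+1}}$. For large $\ell$ we have $q_{k+1}\leq q_k^2$. We can therefore assign to the elements $s\in\F_{q_{k+1}}$ distinct polynomials over $\F_{q_k}$ of the form
\[
F_{k,s}(z)=z^4+\alpha z^2+\beta z .
\]
Let the variables $U_k(v)$, $k\geq0$, $v\in\Zd$, be uniform on $\F_{q_k}$, independent of each other and of $M$. We want labels $S_k(x)\in\F_{q_k}$ such that, for all $k\geq0$ and all $x$,
\begin{equation}\label{rule}
S_k(x)=U_k(v)+F_{k,S_{k+1}(v)}\big(\zeta_k(x-v)\big),\qquad v=\pi_{k+1}(x),
\end{equation}
and such that
\begin{equation}\label{fresh}
U_k\ \text{is independent of}\ \big(M,(U_j,S_j)_{j>k}\big).
\end{equation}
To obtain them, set $S_k\equiv0$ for $k\geq K$, and use \eqref{rule} for $k<K$. The joint laws of all the variables are translation invariant and live on a compact product space. Take a weak limit point as $K\to\infty$. Each instance of \eqref{rule} involves finitely many finite-valued variables, and independence passes to weak limits, so \eqref{rule} and \eqref{fresh} hold in the limit. We put $S=S_0$ and $q=q_0$.

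\emph{Step 3: proof of (a).}
Let $O_0$ be the set of sites whose symbol is kept. Let $O_{k+1}$ be the set of $v$ for which $\pi_{k+1}^{-1}(v)$ contains at least two points of $O_k$. Let $g_k$ be the essential supremum of $\pee(v\in O_k\mid M)$, which does not depend on $v$. Given $M$, the events $\{v\in O_k\}$, $v\in\Zd$, are independent, since they concern the disjoint sets $a_k^{-1}(v)$. Hence
\[
g_0=\gamma,\qquad g_{k+1}\leq\big(|C_{L_{k+1}}|\,g_k\big)^2 .
\]
Using \eqref{scales} and $\sum_{k\geq0}(3/4)^k=4$, we obtain, for $\ell\geq512$,
\begin{equation}\label{doubleexp}
g_k\leq\big(\gamma\,(4\ell)^{4d}\big)^{2^k}\leq2^{-2^k}.
\end{equation}
Thus $T(x)=\min\{k:a_k(x)\notin O_k\}$ satisfies $\pee(T(x)>k)\leq2^{-2^k}$.

Condition on $M$ and $O_0$. Consider the following modification of \eqref{rule}, for $x\in O_k$ with parent $v$: if $v\in O_{k+1}$, use \eqref{rule}; if $v\notin O_{k+1}$, give $x$ the label $U_k(v)$. In the second case $x$ is the only point of $O_k$ whose label involves $U_k(v)$. Under either rule, its label is then uniform and independent of the other labels on $O_k$ and of the labels at level $k+1$. So the two rules define the same Markov kernel from labellings of $O_{k+1}$ to labellings of $O_k$.

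By \eqref{fresh}, if we start from $S_K$ on $O_K$, apply the modified rule down to level $0$, and write $*$ outside $O_0$, we get a field with the law of $S^*$. As soon as $K\geq T(x)$, its value at $x$ depends neither on $K$ nor on $S_K$. Letting $K\to\infty$, we obtain a version of $S^*$ as a coding of the i.i.d.\ field $(M,U,\mathbf 1_{O_0})$.

By induction, the event $\{v\in O_k\}$ is determined by this i.i.d.\ field within distance $2(L_1+\dots+L_k)$ of $v$. The coding radius is therefore $0$ if $T(0)=0$, and at most $6L_{T(0)}$ otherwise. By \eqref{scales} and \eqref{doubleexp}, all its moments are finite.

\emph{Step 4: proof of (b).}
Let $N\geq2L_K$. Extend the coupling to all variables $U_k,S_k$ of the two copies, by sampling from their conditional laws. Say that $x$ is \emph{$k$-matched} if $a_k(x)=a'_k(x)$ and $S_k(a_k(x))=S'_k(a_k(x))$. Say that $y$ is a \emph{$k$-accident} if $S_k(y)=S'_k(y)$ although
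\[
\big(v,S_{k+1}(v)\big)\neq\big(v',S'_{k+1}(v')\big),\qquad v=\pi_{k+1}(y),\quad v'=\pi'_{k+1}(y).
\]
If $S(x)=S'(x)$, then either $x$ is $K$-matched, or $a_k(x)$ is a $k$-accident for some $k<K$.

We claim that at most three $k$-accidents have a given pair of parents $(v,v')$. We may assume $v-v'\in C_{2L_{k+1}}$. Put $s=S_{k+1}(v)$, $s'=S'_{k+1}(v')$ and $w=\zeta_k(v-v')$. For such an accident $y$, the element $z=\zeta_k(y-v)$ solves
\[
F_{k,s'}(z+w)-F_{k,s}(z)=U_k(v)-U'_k(v').
\]
The left side is a polynomial in $z$ of degree at most three. If $v\neq v'$, its cubic coefficient is $4w\neq0$. If $v=v'$, then $s\neq s'$, and it is a nonzero polynomial without constant term. In both cases the equation has at most three solutions. Since $z$ determines $y$, the claim follows.

Write $L=L_{k+1}$, and let $\mathcal N$ be the number of distinct parents $\pi_{k+1}(y)$ of the sites $y$ of a given translate of $C_L$. Each parent is a mark in the concentric translate of $C_{2L}$, or a lonely site of the cube. Hence
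\[
\E\mathcal N^2\leq cL^{1/6}+2|C_L|^2\exp(-L^{1/12})\leq cL^{1/6}.
\]
By the claim and the Cauchy--Schwarz inequality, the expected number of $k$-accidents in the cube is at most $3\E[\mathcal N\mathcal N']\leq cL^{1/6}$, whatever the coupling.

The ancestors $a_k(x)$, $x\in C_N$, lie in $C_{2N}$, which can be covered by $c|C_N|L^{-d}$ translates of $C_L$. Each set $a_k^{-1}(y)$ has at most $cL^{2d/3}$ points. So the expected number of $x\in C_N$ for which $a_k(x)$ is a $k$-accident is at most
\begin{equation}\label{accidents}
c\,|C_N|\,L^{-d/3+1/6}\leq c\,|C_N|\,L_{k+1}^{-1/6}.
\end{equation}

Finally, if $x\in C_N$ is $K$-matched, then $x+C_{2L_K}\subset C_{2N}$ contains a site that is a $K$-mark in both copies, or is $K$-lonely in one of them. By the independence assumption, this has probability at most
\[
|C_{2L_K}|\big(\rho_K^2+2\exp(-L_K^{1/12})\big)\leq cL_K^{-1/6}.
\]
Summing this over $x\in C_N$ and adding \eqref{accidents} for $0\leq k<K$ proves (b).
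\end{proof}

\subsection{Writing the labels into the spins}\label{code}

Assume \eqref{gap}, and put $r=nR$. The \emph{column} at $x$ is the finite-valued variable $\xi_x=(\si^0_x,\theta^1_x,\dots,\theta^n_x)$. For $k\leq n$, the spin $\si^k_x$ is a function of the columns in $x+C_r$.

\emph{One cell.} For the moment, start from independent uniform spins, and set
\[
A=\si^0_{C_m},\qquad B=\si^{n-1}_{C_m},\qquad G=\big(\si^n_{C_{m+r}},\ \xi_{C_{m+2r}\setminus C_m}\big).
\]
These are functions of the columns in $C_{m+2r}$. We call this cube a \emph{cell}, $C_m$ its \emph{core}, and $G$ its \emph{record}. We have $I(A;B)=J_{n-1}(m)$ and $I(A;G)\leq J_n(m)+O(m^{d-1})$. By \eqref{gap}, we can fix $m$ and numbers $\alpha_i$ such that
\begin{equation}\label{rates}
I(A;G)<\alpha_1<\alpha_2<\alpha_3<I(A;B).
\end{equation}

\emph{One block.} Let $L$ be a large integer. Fix $t$ disjoint translates of the cell inside $C_L$, with $t\geq cL^d$. Here and below, $c>0$ does not depend on $L$. A \emph{word} is an assignment of spins to the $t$ cores. Let $(\mathbf A,\mathbf B,\mathbf G)$ consist of $t$ independent copies of $(A,B,G)$. Write $V(b|a)$ and $W(g|a)$ for the conditional laws of $\mathbf B$ and $\mathbf G$ given $\mathbf A=a$, and $V(b)$ and $W(g)$ for their unconditional laws. The two log-likelihood ratios are sums of $t$ bounded i.i.d.\ variables, with means $I(A;B)$ and $I(A;G)$. By \eqref{rates} and Hoeffding's inequality,
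\begin{equation}\label{typical}
\pee\big(V(\mathbf B|\mathbf A)\leq\e^{\alpha_3t}V(\mathbf B)\big)\leq\e^{-ct},\qquad
\pee\big(W(\mathbf G|\mathbf A)>\e^{\alpha_1t}W(\mathbf G)\big)\leq\e^{-ct}.
\end{equation}

\emph{The initial measure.} Take the family of Proposition \ref{labels} with
\begin{equation}\label{ell}
\ell=L^{18d}.
\end{equation}
Then $q$ and $1/\gamma$ grow polynomially in $L$. Put $D=\lceil\e^{\alpha_2t}\rceil$. A \emph{codebook} is a family of words $w_{s,j}$, indexed by the labels $s$ and by $1\leq j\leq D$.

Given a codebook, we define $\si^0$ from $S$ and independent i.i.d.\ variables, as follows. Select each site with probability $1/|C_{2L}|$. Call a selected site a \emph{centre} if no other selected site is within distance $2L$ of it. The blocks $z+C_L$ around the centres are disjoint, and
\begin{equation}\label{centres}
\pee(0\text{ is a centre})\geq\frac1{\e\,|C_{2L}|}.
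\end{equation}
Attach to each site $z$ a uniform index $j_z\in\{1,\dots,D\}$. For every centre $z$, write the word $w_{S(z),j_z}$ on the cores of $z+C_L$. Fill all remaining sites with independent uniform spins. The law $\mu$ of the resulting configuration $\si^0$ is translation invariant.

\emph{Reading the labels.} Run the PCA from $\si^0$. For any site $z$, let $b_z$ be the word that $\si^{n-1}$ shows on the cores of $z+C_L$. It is a function of the columns in $z+C_L$. We say that a word $b$ \emph{points to} the label $s$ if
\[
V(b|w_{s,j})>\e^{\alpha_3t}\,V(b)\qquad\text{for some }j .
\]
We call $z$ \emph{faulty} if one of the following occurs:
\begin{itemize}
\item $z$ is a centre, and $b_z$ does not point to $S(z)$;
\item $b_z$ points to a label outside $\{S(z+u):u\in C_{2L}\}$.
\end{itemize}
Note also that the $t$ records of a block with label $s$ have the joint law
\[
W_s=\frac1D\sum_{j=1}^DW(\,\cdot\,|w_{s,j}).
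\]

\begin{lemma}\label{wiretap}
For all large $L$, there is a codebook such that $\pee(0\text{ is faulty})\leq\gamma$ and
\begin{equation}\label{mixture}
W_s=(1-\gamma)\,Q_*+\gamma\,Q_s\qquad\text{for all labels }s,
\end{equation}
where $Q_*$ and the $Q_s$ are probability measures and $Q_*$ does not depend on $s$.
\end{lemma}

\begin{proof}
Choose the words $w_{s,j}$ uniformly, independently of each other and of everything else.

Given that $0$ is a centre, and given $S(0)$ and $j_0$, the pair $(w_{S(0),j_0},b_0)$ has the law of $(\mathbf A,\mathbf B)$. By \eqref{typical}, a fault of the first kind has probability at most $\e^{-ct}$.

Next fix $s$, and condition on everything except the words $w_{s,j}$, $j\leq D$. If $s\notin\{S(u):u\in C_{2L}\}$, then no block meeting $C_L$ uses these words, so $b_0$ is fixed. For every fixed $b$ we have $\E V(b|w_{s,j})=V(b)$. By Markov's inequality, $b$ points to $s$ with probability at most $D\e^{-\alpha_3t}$. So a fault of the second kind has probability at most $qD\e^{-\alpha_3t}$.

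To compare $W_s$ with the unconditional law $W$, define
\[
\widetilde W(g|a)=W(g|a)\,\mathbf 1\{W(g|a)\leq\e^{\alpha_1t}W(g)\}.
\]
By \eqref{typical}, this truncation removes an expected mass of at most $\e^{-ct}$. For each $g$, the variance of $D^{-1}\sum_j\widetilde W(g|w_{s,j})$ is at most $D^{-1}\e^{\alpha_1t}W(g)^2$. Summing the standard deviations over $g$ gives
\[
\E\sum_g|W_s(g)-W(g)|\leq2\e^{-ct}+\e^{-(\alpha_2-\alpha_1)t/2}.
\]

All these bounds are exponentially small in $L^d$, while $q$ and $1/\gamma$ are polynomial in $L$. For large $L$, some codebook therefore satisfies
\[
\pee(0\text{ is faulty})+\sum_s\sum_g|W_s(g)-W(g)|\leq\gamma .
\]
For this codebook the measure $\min_sW_s$ has mass at least $1-\gamma$. Let $Q_*$ be its normalization. Then $W_s\geq(1-\gamma)Q_*$ for every $s$, which gives \eqref{mixture}.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

Cases (a) and (b) imply \eqref{gap} by Lemma \ref{loss}. Fix $L$ so large that Lemma \ref{wiretap} applies and
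\begin{equation}\label{choice}
(2+2^d)\,\gamma+c_0\,|C_{2L}|\,L^{-3d}<\frac1{\e\,|C_{2L}|}.
\end{equation}
Let $\mu$ be the measure of Section \ref{code}, with the codebook of Lemma \ref{wiretap}.

\emph{Proof of (ii).}
Condition on $S$ and on the selected sites. The collections of records of the different blocks are then independent, with law $W_{S(z)}$ for the block centred at $z$. They are also independent of the columns outside the cells of these blocks, which are i.i.d.

These data determine $\si^n$ by a local rule. If $x$ is within distance $r$ of a core, then $\si^n_x$ is part of a record. Otherwise $\si^n_x$ is a function of the columns in $x+C_r$, none of which lies in a core. Each of these columns is either part of a record or outside all cells.

By \eqref{mixture}, we get the same joint law if we draw the records at each centre $z$ from $Q_{S^*(z)}$, independently given $S^*$. Hence $\si^n$ has the law of a block factor of $S^*$ and an independent i.i.d.\ field. By Proposition \ref{labels}(a) it is well coded, and so is $\si^k$ for every $k\geq n$. Theorem \ref{finitary} gives GCB.

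\emph{Proof of (i).}
By \eqref{closure}, it is enough to consider $Y=\si^{n-1}$. Suppose that its law is in $\clG$, and take $h$ from Lemma \ref{extremal} with $\eps=\gamma/|C_L|$. Choose $K$ with $2^dH(M_K(0))\leq h$. Then choose $N\geq2L$ large enough for Proposition \ref{labels}(b).

Let $Z$ be the restriction of $M_K$ to $C_{3N}$, so that $H(Z)\leq h|C_{2N}|$. Lemma \ref{extremal} gives a coupling in which $Z,Z'$ are independent and $Y,Y'$ differ, on average, at no more than $\eps|C_{2N}|$ sites of $C_{2N}$. By conditional sampling, extend it to a coupling of two copies of the entire construction.

Suppose that $z\in C_N$ is a centre in the first copy, that it is faulty in neither copy, and that $Y=Y'$ on $z+C_L$. Then $b'_z=b_z$ points to $S(z)$, and therefore
\begin{equation}\label{agree}
S(z)=S'(z+u)\qquad\text{for some }u\in C_{2L}.
\end{equation}
For each such $u$, Proposition \ref{labels}(b) applies to the first copy and the translate by $u$ of the second, because $u+C_{2N}\subset C_{3N}$. By \eqref{ell}, the expected number of $z\in C_N$ satisfying \eqref{agree} is at most $c_0|C_{2L}|L^{-3d}|C_N|$. Counting the centres in $C_N$ with \eqref{centres}, we find
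\[
\frac{|C_N|}{\e\,|C_{2L}|}\leq2\gamma|C_N|+|C_L|\,\eps\,|C_{2N}|+c_0\,|C_{2L}|\,L^{-3d}\,|C_N| .
\]
Since $|C_{2N}|\leq2^d|C_N|$, this contradicts \eqref{choice}.

\emph{Completely positive entropy.}
The field $\si^0$ is a block factor of $X=(S,\chi)$, where the finite-valued i.i.d.\ field $\chi$ collects the selections, the indices and the filling spins. The field $X^*=(S^*,\chi)$ is well coded, so it satisfies GCB. By Lemma \ref{disjoint}, a zero-entropy event $E$ of $X$ is independent of $X^*$. For every finite $\Lambda$ and every pattern $a$ without the symbol $*$, we get
\[
\gamma^{|\Lambda|}\,\pee(E,\,X_\Lambda=a)=\pee(E,\,X^*_\Lambda=a)=\pee(E)\,\gamma^{|\Lambda|}\,\pee(X_\Lambda=a).
\]
Thus $E$ is independent of $X$, and has probability $0$ or $1$. So $X$, and with it $\mu$, has completely positive entropy. \qed

\section{GCB and backward evolution}\label{past}

We now turn to what GCB at a positive time does say about the initial measure. The first result identifies the PCA for which Theorem \ref{forward} has a converse.

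\begin{theorem}\label{backward}
For a finite-range PCA on $\Omega$, the following are equivalent.
\begin{enumerate}[(a)]
\item Every probability measure $\mu$ on $\Omega$ for which $\mu P$ satisfies GCB also satisfies GCB.
\item $P$ is deterministic and bijective.
\end{enumerate}
\end{theorem}

\begin{proof}
We use two classical facts about cellular automata on $\Zd$, see \cite{csc}. The inverse of a bijective automaton is an automaton of finite range (Curtis--Hedlund--Lyndon). A surjective automaton never identifies two distinct configurations that differ at finitely many sites (Moore).

If (b) holds, apply Theorem \ref{forward} to the inverse to obtain (a).

If (a) holds, then $P$ is deterministic and surjective, by Theorem \ref{main}(a). Suppose that $\eta\neq\eta'$ have the same image. They differ on an infinite set. Let $\mu$ give mass $1/2$ to each of them, so that $\mu P$ is a Dirac measure and satisfies GCB. For a finite subset $\Lambda$ of the set where they differ, $f(\si)=\sum_{x\in\Lambda}\eta_x\si_x$ has variance $|\Lambda|^2$ under $\mu$, whereas $\|\delta f\|_2^2=4|\Lambda|$. By \eqref{tail}, $\mu$ violates GCB, which contradicts (a).
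\end{proof}

The second result shows that the completely positive entropy of the measure in Theorem \ref{main} is forced when the PCA is non-degenerate.

\begin{theorem}\label{cpe}
Let $P$ be a non-degenerate finite-range PCA, and let $\mu$ be translation invariant. If $\mu P^n$ satisfies GCB for some $n$, then $\mu$ has completely positive entropy.
\end{theorem}

\begin{proof}
Let $A$ be a zero-entropy event with $\mu(A)>0$. Lemma \ref{disjoint}, applied to $(\si^0,\si^n)$, gives $\mu(\,\cdot\mid A)P^n=\mu P^n$. By non-degeneracy, $\mu(\,\cdot\mid A)=\mu$. Hence $\mu(A)=1$.
\end{proof}

\subsection{Two examples}

The first example specializes Theorem \ref{main} to the simplest dynamics. The second shows that the initial measure can be chosen independently of the dynamics, if we only ask that it violate GCB.

\subsubsection*{Example 1: Independent spin flips}

Let $P_\eps$ flip each spin independently with probability $\eps\in(0,1/2)$. It multiplies the function $\prod_{x\in\Lambda}\si_x$ by $(1-2\eps)^{|\Lambda|}$, so it is a bijection on local functions. Thus $P_\eps$ is non-degenerate, and it is clearly resetting. By Theorem \ref{main}, there is a non-Bernoulli measure $\mu$ of completely positive entropy such that $\mu P_\eps$ is a finitary coding of an i.i.d.\ field and satisfies $\gcb{C}$ for some $C$.

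No additive observable detects that this $\mu$ lacks GCB. Indeed, let $g$ be local, and write $g=P_\eps\tilde g$ with $\tilde g$ local. For finitely supported real weights $(a_x)$, Jensen's and Young's inequalities give
\[
\log\int\exp\Big(\sum_xa_x\big(\tau_xg-\mu(g)\big)\Big)\dd\mu\leq\frac C2\,\|\delta\tilde g\|_1^2\sum_xa_x^2 .
\]
So Gaussian bounds for the weighted ergodic sums of every local function, with constants depending on the function, do not imply the Bernoulli property.

The example also covers independent flips in continuous time. Given $0\leq t_1<t_2$, choose a time step $\Delta$ and an integer $n$ with $t_1\leq(n-1)\Delta<n\Delta\leq t_2$. Theorem \ref{main}(b), Theorem \ref{forward} and \eqref{closure} give an initial measure whose evolution is not Bernoulli at any time $t\leq t_1$, and satisfies GCB at every time $t\geq t_2$.

\subsubsection*{Example 2: One measure for all resetting PCA}

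Since $\bar d(\mu,\mu P_\eps)\leq\eps$, no translation-invariant measure outside $\clG$ acquires GCB under every $P_\eps$. The measure in Theorem \ref{main} must therefore depend on the PCA. Inside $\clG$ the situation is different.

\begin{theorem}\label{universal}
There is a translation-invariant measure $\mu$ on $\Omega$ which violates GCB, such that $\mu P$ satisfies GCB for every resetting finite-range PCA.
\end{theorem}

\begin{proof}
All intervals below are parallel to the first axis, and $x+i$ stands for $x+ie_1$. Call $x$ a \emph{slot of type $j\geq2$} of a configuration if the spins at $x-j-2,\dots,x+1$ read
\[
+\ \underbrace{-\ \cdots\ -}_{j}\ +\ ?\ +
\]
with an arbitrary spin at $x$. None of the $j+3$ prescribed sites is itself a slot. Hence changing spins at slots destroys no slot and changes no type. By reversing the change, it creates no slot either. For a field $X$ of independent uniform spins, it follows that the spins at the slots are independent and uniform, given the slots and all other spins.

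\emph{Construction.} Flag each slot of $X$ of type $j$ independently with probability $2^{-3dj}$, and put $m=m_j=2^{(3d+2)j}$. An interval of length $m$ contains no flagged slot of type $j$ with probability at most $\exp(-c2^j/j)=o(m^{-2})$.

For each $j$, independently, declare each site a \emph{$j$-seed} with probability $m^{-4}$. A $j$-seed $z$ is \emph{isolated} if its line contains no other $j$-seed within distance $m^3$. For each isolated $j$-seed, cut $\{z+1,\dots,z+m^3\}$ into $m^2$ intervals of length $m$. The slots of type $j$ in one such interval form a \emph{group}. All groups are disjoint. In every group containing a flagged slot, correct the spin at the last flagged slot so that the product over the group is $+1$. Let $\mu$ be the law of the corrected configuration.

\emph{Failure of GCB.} Fix a large $j$, and cut $\{1,\dots,m^3\}$ into $m^2$ intervals of length $m$. Let $f$ be the sum, over these intervals, of the product of the spins at their slots of type $j$. One spin affects at most two products, so $\|\delta f\|_2^2\leq32m^3$. With probability $1-O(1/m)$, the first axis has no $j$-seed within distance $m^3$ of the origin, and given this each product has mean $o(1)$. So $\mu(f)=o(m^2)$. On the other hand, $f=m^2$ if the origin is an isolated $j$-seed and every interval has a flagged slot of type $j$. This has probability at least $m^{-4}/2$. Under $\gcb{C}$, \eqref{tail} would give $m^{-4}/2\leq\exp(-m/(256C))$, which is false for large $j$.

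\emph{GCB after one step.} Let $P$ be resetting. Call $x$ \emph{unread} if the maps $\theta^1_y$, $y\in x+C_R$, are all constant. The initial spins at unread sites do not affect $\si^1$. A corrected group is uniform subject to its product being $+1$, so any proper subfamily of its spins is independent and uniform. The law of $\si^1$ is therefore unchanged if we omit the correction in all groups that contain an unread slot. Denote this partly corrected initial configuration by $\tilde\si$. It is a coding of the i.i.d.\ field formed by $X$, the variables deciding flags and seeds, and $\theta^1$. By Theorem \ref{finitary}, it suffices to show that its radius satisfies $\E\varrho^{2d}<\infty$.

Whether the origin is a flagged slot, and of which type, is decided within a radius with an exponential tail. If it is not, then $\tilde\si_0=X_0$. Suppose it is a flagged slot of type $j$. Then always $\varrho\leq3m^3+R$. Let $T$ be the least integer such that both $\{-T,\dots,-1\}$ and $\{1,\dots,T\}$ contain an unread slot of type $j$. Sites spaced $j+2R+4$ apart are such slots independently, each with probability at least $c2^{-j}$. So, conditionally,
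\[
\pee(T>u)\leq c'\exp\big(-cu/(j2^j)\big),
\]
with positive constants that depend on $P$ but not on $j$. If $2T\leq m$, every interval of length $m$ through the origin contains an unread slot of type $j$. In that case $\tilde\si_0=X_0$ and $\varrho\leq T+j+R+2$. Altogether,
\[
\E\varrho^{2d}\leq c'+c'\sum_{j\geq2}2^{-3dj}\Big((j2^j)^{2d}+m_j^{6d}\exp\big(-cm_j/(j2^j)\big)\Big)<\infty .\qedhere
\]
\end{proof}

Under independent flips in continuous time, this measure satisfies GCB at every time $t>0$, but not at $t=0$.

\end{document}
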